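\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}{\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}
\def\a{\alpha}\def\b{\beta}\def\d{\delta}\def\G{\Gamma}\def\l{\lambda}
\def\e{\varepsilon}\def\k{\kappa}\def\s{\sigma}\def\pd{\partial}
\newcommand{\R}{{\mathbb R}}\newcommand{\E}{{\mathbb E}}\newcommand{\LL}{{\mathbb L}}
\newcommand{\cA}{{\cal A}}\newcommand{\cD}{{\cal D}}\newcommand{\cE}{{\cal E}}
\newcommand{\cJ}{{\cal J}}\newcommand{\cL}{{\cal L}}\newcommand{\cV}{{\cal V}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{Mean Field Games on networks with common noise:\\ a Kirchhoff law for the noise\\ and non-existence of equilibria}
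\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite horizon Mean Field Games on a network, with a nondegenerate individual noise and a common noise whose coefficients are constant on each edge. At a vertex visited by the agents, the density satisfies the usual transition conditions if and only if the common noise itself obeys a Kirchhoff law. Otherwise the density concentrates at the vertex, with an explicit exponent in $(0,1)$. Let $a_*$ be the largest of these exponents. Take a uniformly convex control cost of growth $\k\ge2$, a nondecreasing local coupling of growth $m^\b$ with $\b<\k$, and a bounded initial density vanishing near the vertices. We prove that there is a unique equilibrium adapted to the common noise if the law holds at every vertex or if $\b<2-a_*$, and that there is none if $\b\ge 1/a_*$. For every $\b\ge1/a_*$, if the density in the coupling is averaged over small cells, the probability of reaching a vertex of exponent $a_*$ at equilibrium tends to zero with the size of the cells.
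\end{abstract}
\begin{description}
\item[\textbf{MSC 2020}:] 49N80, 35R02, 60H15, 60J60.
\item[\textbf{Keywords}:] mean field games, networks, common noise, transition conditions.
\end{description}

\section{Introduction}\label{intro}

Mean Field Games (briefly, MFG) \cite{hmc,ll} model Nash equilibria in large populations of small agents. If the agents feel a common noise besides their individual ones, their distribution is random and solves a stochastic Fokker-Planck (briefly, FP) equation. In the Euclidean space and on the torus, monotonicity of the coupling gives well-posedness in wide generality. We refer to \cite{cdll,cdl} for regularizing couplings with common noise, and to \cite{cgpt} for local couplings without it.\par
On a network, the equations must be completed by \emph{transition conditions} at the vertices. Camilli and Marchi \cite{cm} derived them from the control problem: the value function is continuous and satisfies a Kirchhoff condition, while the traces of the density have prescribed ratios and its total flux vanishes. They studied the stationary system with a local coupling and a continuous density. Achdou, Dao, Ley and Tchou \cite{adlt1,adlt2} treated general ratios and the finite horizon problem. In these works the noises of the agents are independent.\par
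Here we ask whether the transition conditions, and the well-posedness for local couplings, survive a common noise. The answer depends on one vector for each vertex, the average of the outgoing common noise coefficients weighted by the transition probabilities. We call the vertex \emph{balanced} when this vector is zero, that is, when the noise obeys a Kirchhoff law. At a balanced vertex the conditions of \cite{cm} for the density remain valid. At an unbalanced vertex they fail for every control of finite energy which lets the agents reach it. The average density within distance $\e$ tends to zero in measure, its mean has a positive limit, and its second moment is of exact order $\e^{-a}$. The exponent $a\in(0,1)$ is given by a finite dimensional eigenvalue problem. It follows that a population with density in $L^{1+1/a}$, for instance a bounded one, never touches that vertex.\par
This changes the game. Let the control cost be uniformly convex with growth $\k\ge2$, let the coupling be nondecreasing with growth $m^\b$, and let the initial density be bounded and vanish near the vertices. For $\b<\k$ we prove that there is exactly one equilibrium if all the vertices are balanced, or if $\b<2-a$ at the unbalanced ones. If $\b\ge1/a$ at one vertex, \emph{there is no equilibrium}, although the game is monotone, the individual noise is nondegenerate and strategies of finite cost exist. The population can keep its cost finite only by avoiding the vertex, and then a single agent gains by going to a vertex which the others avoid. An example is the game on an interval with reflecting ends, quadratic control cost and coupling $m^{3/2}$, when the common noise carries at least the fraction $1/\sqrt2$ of the variance. We also show, for all $\b\ge1/a$, that the traffic through the vertex disappears when the local coupling is approximated by couplings of short range. This applies to a quadratic cost and an arbitrarily weak unbalanced noise, provided $\b$ is large.\par
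The closest earlier results concern uncontrolled diffusions. On the half-line, Burdzy and Nualart \cite{bn} proved that the conditional law of a reflected Brownian motion has no atom at the boundary, but that its density is unbounded there at a dense set of times. Hambly, Meier and S{\o}jmark \cite{hms} studied the corresponding stochastic FP equation and the square integrability of its solution. For an absorbing boundary, Ledger \cite{le} obtained sharp regularity by writing second moments in terms of a Brownian motion in a wedge. We borrow this use of two conditionally independent agents. Our test function extends to a product of two stars the one of Varadhan and Williams \cite{vw} for a wedge with oblique reflection, and for a single edge $a$ is their exponent. Hajri and Raimond \cite{hr} used obliquely reflected motions to study stochastic flows on metric graphs. For existence we combine the variational method of \cite{ll,cgpt} with a weak formulation as in \cite{cl}. To our knowledge, the balance condition, the closing of the vertices and the resulting non-existence are new.\par
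We do not decide existence for $2-a\le\b<1/a$, an interval of length $(1-a)^2/a$, and we do not treat the unregularized game for $\b\ge\k$. Equilibria are defined through the control problem, so the backward stochastic Hamilton-Jacobi-Bellman equation is not used.\par
The notation for networks is fixed below. Section \ref{sec2} describes the game and derives formally the conditions at the vertices. Section \ref{sec3} contains the results on the control problem, on the FP equation and on the game. Auxiliary statements are proved in Appendix \ref{appendix}.

\vskip 6mm
{\bf Networks.} The network $\G$ is connected, with finitely many vertices $\cV=\{v_i\}_{i\in I}$ and edges $\{e_j\}_{j\in J}$. Each edge joins two distinct vertices and is identified with $[0,l_j]$, and $\pd$ is the derivative in this coordinate. Vertices of degree one are allowed. We put $Inc_i=\{j:v_i\in e_j\}$, and $n_{ij}=1$ or $-1$ according as $v_i$ is the initial or the final point of $e_j$. Thus $\pd_j\phi(v_i)=n_{ij}\pd\phi_j(v_i)$ is the derivative of $\phi_j=\phi|_{e_j}$ in the direction leaving $v_i$. As in \cite{cm}, the functions of $C^k(\G)$ and $H^1(\G)$ are continuous on $\G$ and have the stated regularity on each closed edge. When a vertex $v=v_i$ is fixed we drop the index $i$, write $|x|$ for the distance from $v$ and set $\G_\e=\{|x|<\e\}$. We fix $r_0\in(0,1)$ with $r_0<\min_jl_j/2$. The positive constants $c$, $C$ may change from line to line.

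\section{The game and a formal derivation of the transition conditions}\label{sec2}

\emph{Dynamics:} Fix $T>0$, a probability density $m_0$, numbers $p_{ij}>0$ with $\sum_{j\in Inc_i}p_{ij}=1$, and coefficients
\begin{equation}\label{noise}
s_j>0,\qquad \s_j\in\R^N,\qquad s_j^2+|\s_j|^2=1\qquad(j\in J).
\end{equation}
We regard $s$ and $\s$ as functions on $\G$. The last condition in \eqref{noise} is a choice of the unit of length on each edge. Let $X$ be the diffusion with initial law $m_0$ and generator $\frac12\pd^2$ on
\[
\cD=\Big\{\phi\in C^2(\G):\ \sum_{j\in Inc_i}p_{ij}\pd_j\phi(v_i)=0\ \text{ for all }i\Big\}.
\]
By \cite{fs}, there are a Brownian motion $w$ and continuous nondecreasing processes $\ell^i$, increasing only when $X=v_i$, such that for all $\phi\in C^2(\G)$
\begin{equation}\label{ito}
d\phi(X_t)=\tfrac12\pd^2\phi(X_t)\,dt+\pd\phi(X_t)\,dw_t+\sum_{i}\sum_{j\in Inc_i}p_{ij}\pd_j\phi(v_i)\,d\ell^i_t .
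\end{equation}
Near a vertex $v$, $X$ is a Walsh Brownian motion \cite{bpy}: $|X|$ is a reflected Brownian motion, whose excursions choose their edges independently with probabilities $p_j$. In particular, $X_t\notin\cV$ a.s. for each $t$, and $2\ell_t=\lim_{\e\to0}\e^{-1}\int_0^t\one_{\G_\e}(X)$. Almost every path which reaches $v$ in $[0,T]$ has $\ell_T>0$ and enters all the incident edges before $T$.

To split $w$ into an individual and a common part, take a Brownian motion $w'$ in $\R^{1+N}$ independent of $X$, put $\Sigma=(s,\s)$ and define
\begin{equation}\label{split}
(B_t,W_t)=\int_0^t\Sigma(X)\,dw+\int_0^t({\rm Id}-\Sigma\otimes\Sigma)(X)\,dw'.
\end{equation}
By L\'evy's theorem this is a Brownian motion in $\R\times\R^N$, and $dw=s(X)dB+\s(X)\cdot dW$. The common noise is $W$. We work on the path space $\Omega$ of $(X,B,W)$, with its law $P$ and its usual filtration.

\vskip 8pt
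\emph{Strategies:} Fix $\k\ge2$. The set $\cA$ of strategies consists of the probabilities $Q\ll P$ whose density process $\zeta$ satisfies, for a predictable control $\a$,
\[
\zeta_t=1+\int_0^t\zeta\a\,dB,\qquad \cE_\k(Q)<\infty,\qquad\text{where }\ \cE_k(Q):=\E^Q\int_0^T|\a_t|^kdt.
\]
By Girsanov's theorem, $(\tilde B,W)$ with $\tilde B=B-\int\a\,dt$ is a Brownian motion under $Q$. Inside $e_j$ the agent therefore moves according to
\[
dX_t=s_j\a_t\,dt+s_j\,d\tilde B_t+\s_j\cdot dW_t .
\]
We say that $Q$ \emph{visits} $v$ if $Q(X_t=v\text{ for some }t\le T)>0$. This is equivalent to $\E^Q\ell_T>0$.

The \emph{flow} of $Q$ is the conditional law $m_t=m^Q_t=Q(X_t\in\cdot\,|\,W)$. It is adapted to $W$. Since $W$ has the same law under $P$ and $Q$, we have $\int\phi\,dm_t=\E[\zeta_T\phi(X_t)|W]$. We write $\E\iint$ for $\E\int_0^T\int_\G dx\,dt$, and $\LL^q(U)$ for $L^q(\Omega\times(0,T)\times U)$. By Lemma \ref{L2}, every flow has a density $m\in\LL^2(\G)$. The map $Q\mapsto m^Q$ is affine, and it is Lipschitz from the total variation norm to $\LL^1(\G)$.

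\vskip 8pt
\emph{Equilibria:} An agent who plays $Q'$ against the flow $m$ pays
\[
J(Q';m)=\cL(Q')+\E^{Q'}\!\int_0^TV(m_t(X_t))\,dt=\cL(Q')+\E\iint V(m)\,m^{Q'},
\]
where $\cL(Q')=\E^{Q'}[\int_0^TL(X_t,\a'_t)\,dt+V_0(X_T)]$. The value $+\infty$ is allowed.
\begin{Definition}
A strategy $Q\in\cA$ is an equilibrium if $J(Q;m^Q)\le J(Q';m^Q)$ for every $Q'\in\cA$.
\end{Definition}

\emph{Transition conditions:} Set $b_t(x)=s(x)\E^Q[\a_t|X_t=x,W]$. This drift is adapted to $W$, and $\E\iint|b|^km\le\cE_k(Q)$ by Jensen's inequality. Conditioning \eqref{ito} on $W$ gives the FP equation
\begin{equation}\label{FP}
d\int_\G m\phi=\int_\G m\big(\tfrac12\pd^2\phi+b\,\pd\phi\big)\,dt+\Big(\int_\G m\,\pd\phi\,\s\Big)\cdot dW\qquad\forall\phi\in\cD.
\end{equation}
Suppose for a moment that $m$ is smooth up to the vertices, and put $\s_{ij}=n_{ij}\s_j$. Integrating by parts, we find $dm=(\frac12\pd^2m-\pd(bm))dt-\pd m\,\s\cdot dW$ on the edges. The vertex terms in $dt$ vanish if
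\begin{equation}\label{trans}
\frac{m_j(v_i)}{p_{ij}}=\frac{m_k(v_i)}{p_{ik}}\quad(j,k\in Inc_i),\qquad\sum_{j\in Inc_i}n_{ij}\big(\tfrac12\pd m_j-b_jm_j\big)(v_i)=0 .
\end{equation}
These are the conditions of \cite{cm}, and there is already one of them for each incident edge. The vertex terms in $dW$ require in addition $\sum_jm_j(v_i)\s_{ij}=0$. The problem is thus overdetermined, unless this relation follows from \eqref{trans}.
\begin{Definition}
The vertex $v_i$ is balanced if
\begin{equation}\label{balance}
S_i:=\sum_{j\in Inc_i}p_{ij}\s_{ij}=0 .
\end{equation}
\end{Definition}
For equal transition probabilities, \eqref{balance} is Kirchhoff's current law for $\s$. We denote by $\psi$ the positive function which is affine on each edge and satisfies $\psi_j(v_i)=p_{ij}$. The first condition in \eqref{trans} says that $\rho:=m/\psi$ is continuous at $v_i$.

\section{Main results}\label{sec3}

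Throughout the paper, $L$ and $V_0$ are Borel functions, $V_0$ is bounded and, for some $c_0,C,\b>0$,
\begin{align}
&\a\mapsto L(x,\a)-c_0\a^2\text{ is convex},\qquad c_0|\a|^\k-C\le L(x,\a)\le C(|\a|^\k+1);\label{HL}\\
&V\in C([0,\infty))\text{ is nondecreasing},\qquad c_0m^\b-C\le V(m)\le C(m^\b+1);\label{HV}\\
&m_0\text{ is bounded and vanishes near the vertices.}\label{Hm}
\end{align}
The function $V$ may also depend on the edge.

We attach an exponent $a_i$ to each vertex. If $v_i$ is balanced, $a_i=0$. Otherwise put $\xi_{jk}=\arccos(-\s_{ij}\cdot\s_{ik})\in(0,\pi)$, and let $a_i$ be the number $a\in(0,1)$ for which the linear system
\begin{equation}\label{exponent}
\sum_{k\in Inc_i}p_{ik}\,\frac{z_k\sin\xi_{jk}-z_j\sin((1-a)\xi_{jk})}{\sin(a\xi_{jk})}=0\qquad(j\in Inc_i)
\end{equation}
has a solution with all $z_j>0$. Such a number exists by Lemma \ref{harmonic}. It is unique, because the proof of \eqref{second} below applies to any such number and to $Q=P$. We set $a_*=\max_ia_i$.

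\begin{Theorem}\label{main}
Assume \eqref{noise}, \eqref{HL}-\eqref{Hm} and $\b<\k$.
\begin{itemize}
\item[(i)] If every vertex is balanced, or if $\b<2-a_*$, there is exactly one equilibrium. It is equivalent to $P$, so it visits every vertex.
\item[(ii)] If $\b a_*\ge1$, there is no equilibrium.
\end{itemize}
\end{Theorem}

\begin{Remark}
If $\s_{ij}=\bar\s\neq0$ for all $j\in Inc_i$, then \eqref{exponent} is solved by $z_j=1$ and
\[
a_i=2-\frac{\pi}{\arccos(-|\bar\s|^2)} .
\]
This equals $2/3$ for $|\bar\s|^2=1/\sqrt2$, which gives the example of the introduction, and it tends to $1$ as $|\bar\s|\to1$. Hence Theorem \ref{main} contains two sharp statements, valid on every network. For a given noise, an equilibrium exists for all the data with $\k\ge2$, $\b<\k$ if and only if \eqref{balance} holds at every vertex. For given data with $\b<\k$, an equilibrium exists for all noises if and only if $\b\le1$.
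\end{Remark}

The second result needs no upper bound on $\b$. Divide each edge into $2^n$ equal cells, and let $\Pi_nm$ be the average of $m$ on each cell. The \emph{$n$-th game} is obtained by replacing $V(m)$ with $V(\Pi_nm)$. With $F(m)=\int_0^mV$, define the potential
\[
\cJ(Q)=\cL(Q)+\E\iint F(m^Q).
\]

\begin{Theorem}\label{closing}
Assume \eqref{noise} and \eqref{HL}-\eqref{Hm}. The $n$-th game has a unique equilibrium $Q_n$, and $Q_n$ converges in total variation to the unique minimizer $Q_*$ of $\cJ$.
\begin{itemize}
\item[(i)] If every vertex is balanced, or if $\b<2-a_*$, then $Q_*$ is equivalent to $P$.
\item[(ii)] If $\b a_i\ge1$, then $Q_*$ does not visit $v_i$, and $Q_n(X_t=v_i\text{ for some }t\le T)\to0$.
\end{itemize}
\end{Theorem}

Both theorems are proved in Section \ref{sec4}, after the study of the control problem and of the FP equation.

\subsection{On the optimal control problem}

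We write $H(\cdot|\cdot)$ for the relative entropy. The next statement applies both to the problem of a single agent and to the potential.

\begin{Proposition}\label{convex}
Let $\Psi$ be a convex functional of the flow, with values in $(-\infty,+\infty]$, bounded from below and lower semicontinuous in $\LL^1(\G)$. Assume that ${\cal K}(Q)=\cL(Q)+\Psi(m^Q)$ is not identically $+\infty$. Then ${\cal K}$ has a unique minimizer $Q\in\cA$, and
\begin{equation}\label{gap}
2c_0H(Q'|Q)\le{\cal K}(Q')-{\cal K}(Q)\qquad\forall Q'\in\cA .
\end{equation}
In particular, ${\cal K}(Q')<\infty$ implies $Q'\ll Q$.
\end{Proposition}
\begin{Proof}
Let $Q,Q'\in\cA$ and $Q_\l=(1-\l)Q+\l Q'$. The pair $(\zeta,\zeta\a)$ is affine in the strategy, and $(z,y)\mapsto zf(y/z)$ is convex when $f$ is convex. Hence $Q_\l\in\cA$ and $\cL-c_0\cE_2$ is convex on $\cA$. Under $Q$ we have $\log\zeta_T=\int\a\,d\tilde B+\frac12\int\a^2dt$, so that $\cE_2(Q)=2H(Q|P)$. Moreover
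\[
(1-\l)H(Q|P)+\l H(Q'|P)-H(Q_\l|P)=(1-\l)H(Q|Q_\l)+\l H(Q'|Q_\l).
\]
It follows that
\[
{\cal K}(Q_\l)+2c_0\big[(1-\l)H(Q|Q_\l)+\l H(Q'|Q_\l)\big]\le(1-\l){\cal K}(Q)+\l{\cal K}(Q').
\]
Taking $\l=1/2$ and using Pinsker's inequality, we see that minimizing sequences are Cauchy in total variation. By Lemma \ref{closed}(i), their limit $Q$ is a minimizer. For this $Q$ the last display gives $2c_0H(Q'|Q_\l)\le{\cal K}(Q')-{\cal K}(Q)$. Since the entropy is lower semicontinuous, \eqref{gap} follows as $\l\to0$. It implies uniqueness.
\end{Proof}

\subsection{On the stochastic Fokker-Planck equation}

\begin{Theorem}\label{thFP}
Assume \eqref{noise} and \eqref{Hm}. Let $Q\in\cA$ have flow $m$, let $v$ be a vertex with exponent $a$, and put $M_\e(t)=\e^{-1}m_t(\G_\e)$.
\begin{itemize}
\item[(i)] Let $v$ be balanced. Then $\sqrt{1+\rho}\in L^2(\Omega\times(0,T);H^1(\G_{r_0}))$. The first condition in \eqref{trans} holds for a.e. $(\omega,t)$. The second one holds in the weak sense: for every $\phi\in C^1(\G)$ supported in $\G_{r_0}$,
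\begin{equation}\label{weakflux}
d\int_\G m\phi=\int_\G\big(bm-\tfrac12\pd m\big)\pd\phi\,dt-\Big(\int_\G\phi\,\pd m\,\s\Big)\cdot dW .
\end{equation}
\item[(ii)] Let $v$ be unbalanced. Then $m\in\LL^q(\G_{r_0})$ for $1\le q<3-a$. If $Q$ visits $v$, then, as $\e\to0$,
\begin{gather}
M_\e\to0\ \text{ in measure on }\Omega\times(0,T),\qquad\E\int_0^TM_\e\,dt\to2\E^Q\ell_T>0,\label{first}\\
c\,\e^{-a}\le\E\int_0^TM_\e^2\,dt\le C\e^{-a},\label{second}
\end{gather}
and $m\notin\LL^{1+1/a}(\G_{r_0})$.
\end{itemize}
\end{Theorem}

\begin{Remark}
By \eqref{first} and dominated convergence, $\E\int_0^T\|m_t\|_{L^\infty(\G_{r_0})}dt=\infty$ at an unbalanced vertex which is visited. Thus $\pd m$ is not integrable near $v$, and \eqref{trans} fails even in the weak sense of (i).
\end{Remark}

\begin{Proofc}{Proof of Theorem \ref{thFP}}
(i) The regularity is Proposition \ref{energy} with $k=2$. It shows that $\rho$ is continuous at $v$ and that $\pd m\in\LL^1(\G_{r_0})$. For $\phi\in\cD$ supported in $\G_{r_0}$ we integrate by parts in \eqref{FP}. The vertex terms are multiples of $\rho(v)\sum_jp_j\pd_j\phi(v)$ and of $\rho(v)\phi(v)S$, so they vanish and \eqref{weakflux} holds. A general $\phi$ is a uniform limit of such functions, with derivatives converging boundedly a.e.

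\smallskip
(ii) We use the two conditionally independent agents $Z=(X^1,X^2)$ of Appendix \ref{appFP}, for which
\[
\E[m_t(\G_\e)^2]={\rm Prob}(Z_t\in\G_\e\times\G_\e).
\]
Put $|Z|=|X^1|+|X^2|$ and $A^2=|\a^1|^2+|\a^2|^2$. Let $h$, $G$ and $h_0$ be as in Lemma \ref{harmonic}, so that $h\asymp|Z|^a$ and $G\asymp|Z|^{2a-2}$. Fix a smooth $\vartheta$ with $\vartheta=0$ on $[0,1]$, $\vartheta'>0$ on $(1,4)$ and $\vartheta=1$ on $[4,\infty)$. For $\eta<h_0/16$ put
\[
\chi_\eta(h)=\vartheta(h/\eta)\,\big(1-\vartheta(4h/h_0)\big).
\]

\emph{Step 1: the upper bound in \eqref{second}, for every $Q\in\cA$.} We apply \eqref{itoh} with $g(0)=0$ and $g'(h)=\chi_\eta(h)e^h$. The functions $g$ and $g'$ are bounded uniformly in $\eta$, and
\[
g''G\ge g'G+\eta^{-1}\vartheta'(h/\eta)G-C,\qquad|g'\Delta|\le\tfrac12g'G+CA^2 .
\]
Taking expectations we get $\E\int_0^T\vartheta'(h/\eta)G\,dt\le C\eta$. Therefore the expected time spent in $\{3\eta/2\le h\le3\eta\}$ is at most $C\eta^{(2-a)/a}$. Summing over dyadic $\eta\le C\e^a$, we obtain
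\begin{equation}\label{upper}
\E\int_0^Tm_t(\G_\e)^2dt\le C\e^{2-a},
\end{equation}
where $C$ depends on $Q$ only through a bound for $\cE_2(Q)$.

\emph{Step 2: the lower bound in \eqref{second}.} Suppose that $\e^a\E\int_0^TM_\e^2dt\to0$ along a sequence $\e\to0$. We show that $Q$ does not visit $v$. Take $\eta=c\,\e^a$, with $c$ so small that $\{h\le4\eta\}\subset\G_\e\times\G_\e$. For $\d>0$ define $g$ by $g(h_0)=0$ and $g'(h)=-\chi_\eta(h)/(h+\d)$. Then $0\le g\le\log^+(h_0/h)$ and
\[
g''\ge\frac{\chi_\eta}{(h+\d)^2}-\frac{C}{\eta\d}\one_{\{\eta\le h\le4\eta\}},\qquad
|g'\Delta|\le\frac{\chi_\eta G}{4(h+\d)^2}+CA^2 .
\]
Since $g\le C(1+|\log|X^1||)$ and $m\in\LL^2(\G)$, the quantity $\E\int_0^Tg\,dt$ is bounded uniformly in $\eta$ and $\d$. Also $G/\eta\le C\e^{a-2}$ on $\{\eta\le h\le4\eta\}$. Hence \eqref{itoh}, applied to $(T-t)g(h(Z_t))$, gives
\[
\E\int_0^T(T-t)\frac{\chi_\eta G}{(h+\d)^2}\,dt\le C+\frac C\d\,\e^a\,\E\int_0^TM_\e^2\,dt .
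\]
We let $\e\to0$ along the sequence, and afterwards $\d\to0$. As $G/h^2\asymp|Z|^{-2}$, Fatou's lemma yields
\[
\E\int_0^T(T-t)|Z_t|^{-2}dt<\infty .
\]
Now $\e^{-2}\one_{\G_\e\times\G_\e}(Z)\le4|Z|^{-2}$, so $\E\int_0^T(T-t)M_\e^2dt\to0$ by dominated convergence. By the Cauchy-Schwarz inequality and \eqref{loc}, $\E^Q\int_0^T(T-t)d\ell_t=0$. Thus $\ell_T=0$ $Q$-a.s., as claimed.

\emph{Step 3: failure of integrability.} Suppose that $m\in\LL^{1+1/a}(\G_{r_0})$. By Jensen's inequality,
\[
\E\int_0^TM_\e^{1+1/a}dt\le\frac C\e\,\E\int_0^T\!\!\int_{\G_\e}m^{1+1/a}=o(\e^{-1}).
\]
By \eqref{loc}, $\E\int_0^TM_\e dt$ is bounded. H\"older's inequality gives
\[
\E\int_0^TM_\e^2dt\le\Big(\E\int_0^TM_\e dt\Big)^{1-a}\Big(\E\int_0^TM_\e^{1+1/a}dt\Big)^{a}=o(\e^{-a}),
\]
and by Step 2 the strategy does not visit $v$.

\emph{Step 4: proof of \eqref{first}.} On $[0,T]\times C([0,T];\R^N)$, let $\nu_0$ be the product of the Lebesgue and Wiener measures, and let $\nu=\E^Q\int_0^T\d_{(t,W)}d\ell_t$. By \eqref{loc}, $M_\e\nu_0\to2\nu$ weakly, which gives the convergence of the means. By Lemma \ref{singular} and $Q\ll P$, the measure $\nu$ is singular with respect to $\nu_0$. For $\d>0$ choose an open set $O$ with $\nu_0(O)<\d$ and $\nu(O^c)=0$. Since $O^c$ is closed, $\int_{O^c}M_\e d\nu_0\to0$. Hence $\limsup\int\min(M_\e,1)d\nu_0\le\d$, and $\d$ is arbitrary.

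\emph{Step 5: integrability for $2\le q<3-a$.} We prove a bound which depends only on $\cE_2(Q)$. By Lemma \ref{closed}(ii) and Fatou's lemma we may then assume that $\a$ is bounded, so that the It\^o formula in the proof of Proposition \ref{energy} is available.

We work on one incident edge, with coordinate $|x|$, and take $\e$ small. Let $0\le\chi,\phi\le1$ be smooth functions supported in $(\e/4,4\e)$, with $\chi=1$ on $[\e,2\e]$, $\phi=1$ on the support of $\chi$, and derivatives of order $n\le2$ bounded by $C\e^{-n}$. With $\Phi(m)=(1+m)\log(1+m)-m$, put
\begin{gather*}
\mu=\int\phi\,(1+m),\qquad U=\int\chi^2\Phi(m),\qquad D=\int\frac{\chi^2|\pd m|^2}{1+m},\\
Y=\frac1\e\int_{\G_{4\e}}(1+m)\log^2(e+m),\qquad K^2=\int_\G b^2m .
\end{gather*}
We have $\mu\le2$ and $\mu,U\le\e Y$. The drift of $U$ is
\[
-\tfrac12s_j^2D+\int\frac{\chi^2bm\,\pd m}{1+m}+\int(2bm-\pd m)\chi\,\pd\chi\,\log(1+m)\le-cD+CK^2+\frac{CY}\e ,
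\]
and its diffusion coefficient $2\s_j\int\chi\,\pd\chi\,\Phi(m)$ is bounded by $CY$. By \eqref{FP}, the drift of $\mu$ is at most $C(Y+K)/\e$ and its diffusion coefficient is bounded by $CY$. So the nonnegative process $\mu U$ has drift at most $-c\mu D+C(Y^2+K^2)$. Moreover $\sup\chi^2m\le\int|\pd(\chi^2m)|\le CY+(\mu D)^{1/2}$. Localizing and taking expectations, we find
\[
\E\int_0^T\sup_{[\e,2\e]}m^2\,dt\le C+C\,\E\int_0^TY^2dt .
\]
For small $\d>0$ we have $Y\le C+C_\d\,\e^{-1}m_t(\G_{4\e})^{1-\d}(\int_\G m^2)^\d$. Using H\"older's inequality, $m_t(\G_{4\e})\le1$, Lemma \ref{L2} and \eqref{upper}, we get
\[
\E\int_0^TY^2dt\le C+C\e^{-2}\Big(\E\int_0^Tm_t(\G_{4\e})^2dt\Big)^{1-2\d}\le C\e^{-a-4\d}.
\]
Finally $\int_\e^{2\e}m\le\min(1,\e Y)\le(\e Y)^{3-q}$, whence
\[
\E\int_0^T\!\!\int_\e^{2\e}m^q\le\e^{3-q}\,\E\int_0^TY^{3-q}\sup_{[\e,2\e]}m^{q-1}\,dt\le C\e^{3-q-a-4\d}.
\]
For $\d$ small this is summable over dyadic $\e$. The rest of $\G_{r_0}$ is covered by Proposition \ref{energy}.
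\end{Proofc}

\subsection{Proof of Theorems \ref{main} and \ref{closing}}\label{sec4}

\begin{Proofc}{Proof of Theorem \ref{main}}
(i) Every flow belongs to $\LL^{1+\b}(\G)$. This follows from Proposition \ref{energy} with $k=\k$ away from the unbalanced vertices, and from Theorem \ref{thFP}(ii) near them. By Proposition \ref{convex}, $\cJ$ has a unique minimizer. It is equivalent to $P$ because $\cJ(P)<\infty$.

It remains to identify equilibria with minimizers. Let $Q,Q'\in\cA$ have flows $m,m'$. Since $F$ is convex,
\[
\cJ(Q')-\cJ(Q)\ge J(Q';m)-J(Q;m),
\]
so an equilibrium minimizes $\cJ$. Conversely, if $Q$ minimizes $\cJ$, the convexity of $\cL$ gives
\[
0\le\cL(Q')-\cL(Q)+\frac1\l\,\E\iint\big[F(m+\l(m'-m))-F(m)\big]\qquad(0<\l<1).
\]
By \eqref{HV} and dominated convergence, the right-hand side tends to $J(Q';m)-J(Q;m)$ as $\l\to0$. Hence $Q$ is an equilibrium.

\smallskip
(ii) Here $1<\b<\k$. Suppose that $Q$ is an equilibrium, with flow $m$, control $\a$ and density process $\zeta$.

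\emph{Step 1: the agents avoid an endpoint of an edge which they use.} Let $Q^0$ be the strategy of Lemma \ref{tube}(i), which stays away from $\cV$. By Proposition \ref{energy}, $m$ and $m^{Q^0}$ are in $\LL^{1+\k}$ away from $\cV$. Therefore $J(Q;m)\le J(Q^0;m)<\infty$, and $m\in\LL^{1+\b}(\G)$ by \eqref{HV}. By Theorem \ref{thFP}(ii), $Q$ does not visit the vertices of exponent $a_*$.

Call an edge \emph{used} if, for some $t<T$, its interior contains $X_t$ with positive $Q$-probability. There is a used edge, and every edge incident to a visited vertex is used. Since $\G$ is connected and some vertex is not visited, some used edge has an endpoint $v$ which $Q$ does not visit. Choose $t_0<T$, a compact subset $K$ of the interior of this edge and $n>0$ such that
\[
Q(E)>0,\qquad\text{where }E=\{X_{t_0}\in K,\ \zeta_{t_0}\le n\}.
\]

\emph{Step 2: a deviation which visits $v$.} Put $\theta=\k/\b>1$, and fix $k\ge\k$ with $k(1-1/\theta)\ge\b$. Let $\hat Q$, $r$, $T'$ be given by Lemma \ref{tube}(ii), and let $\hat\zeta$, $\hat m$ be the density process and the flow of $\hat Q$. Define $Q'$ by the density
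\[
\zeta'_T=\zeta_T\one_{E^c}+\zeta_{t_0}\hat\zeta_T\one_E .
\]
This strategy uses $\a$, except that on $E$ it switches at time $t_0$ to the control of $\hat Q$. Since $Q'\le n\hat Q$ on $E$, we have $Q'\in\cA$. Since $Q'(E)=Q(E)>0$, it visits $v$.

\emph{Step 3: the deviation has finite cost.} On $E$ and for $t\ge t_0$, the point $(t,X_t)$ lies $Q'$-a.s. in
\[
{\cal R}=\{(t,x):\ {\rm dist}(x,\cV\setminus\{v\})\ge r,\ \text{ and }|x|\ge r\text{ if }t\ge T'\}.
\]
Elsewhere $Q'$ agrees with $Q$. It is therefore enough to prove that $\E\iint_{\cal R}m^\b\hat m<\infty$.

Let $d_0=\min(1,{\rm dist}(\cdot,\cV))$. Where $\hat m\le d_0^{-\theta}$ we have
\[
m^\b\hat m\le(m\,d_0^{-\k})^{1/\b}(m^{1+\b})^{1-1/\b}.
\]
Where $\hat m>d_0^{-\theta}$ we have $\hat m>1$ and $d_0\hat m>\hat m^{1-1/\theta}$, so that $\hat m^\b\le(d_0\hat m)^k$. In both cases Young's inequality gives
\[
m^\b\hat m\le m^{1+\b}+m\,d_0^{-\k}+d_0^k\,\hat m^{k+1}.
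\]
The first term is integrable by Step 1. The second is integrable on ${\cal R}$ by Lemma \ref{hardy}, because $Q$ does not visit $v$. The third is integrable by Proposition \ref{energy}, because $\cE_k(\hat Q)<\infty$. Hence $J(Q';m)<\infty$.

Now $Q$ minimizes $J(\cdot\,;m)$. Proposition \ref{convex}, with $\Psi(m')=\E\iint V(m)m'$, gives $Q'\ll Q$. This is impossible, since $Q'$ visits $v$ and $Q$ does not.
\end{Proofc}

\begin{Proofc}{Proof of Theorem \ref{closing}}
Lemma \ref{tube}(i) and Proposition \ref{energy}, with $k\ge\max(\k,\b)$, give a strategy of finite potential. By Proposition \ref{convex}, $\cJ$ has a unique minimizer $Q_*$, and $\cJ_n(Q)=\cL(Q)+\E\iint F(\Pi_nm^Q)$ has a unique minimizer $Q_n$. Since $\Pi_n$ is a symmetric projection and $\Pi_nm$ is bounded, the argument for Theorem \ref{main}(i) shows that $Q_n$ is the unique equilibrium of the $n$-th game.

By Jensen's inequality and Fatou's lemma, $\cJ_n$ increases to $\cJ$. For $n'>n$, \eqref{gap} gives
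\[
2c_0H(Q_{n'}|Q_n)\le\min\cJ_{n'}-\min\cJ_n .
\]
The minima are nondecreasing and bounded by $\min\cJ$, so $Q_n$ converges in total variation to some $\bar Q$. By Lemma \ref{closed}(i), $\bar Q\in\cA$ and $\cJ_n(\bar Q)\le\liminf_{n'}\cJ_{n'}(Q_{n'})\le\min\cJ$ for every $n$. Hence $\bar Q=Q_*$.

In case (i) we have $\cJ(P)<\infty$, by Theorem \ref{thFP}(ii) and by Proposition \ref{energy}, which applies to $P$ with every $k$. Thus $P\ll Q_*$. In case (ii) the flow of $Q_*$ belongs to $\LL^{1+\b}(\G)\subset\LL^{1+1/a_i}(\G)$, and Theorem \ref{thFP}(ii) shows that $Q_*$ does not visit $v_i$. The assertion on $Q_n$ follows from the convergence in total variation.
\end{Proofc}

\appendix
\section{Appendix}\label{appendix}
\subsection{Auxiliary results for the control problem}

\begin{Lemma}\label{closed}
\begin{itemize}
\item[(i)] Let $Q_n\in\cA$ converge to $Q$ in total variation, with $\cE_\k(Q_n)$ bounded. Then $Q\in\cA$, $\cL(Q)\le\liminf\cL(Q_n)$, and $\cE_k(Q)\le\liminf\cE_k(Q_n)$ for every $k\ge2$.
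\item[(ii)] Let $Q\in\cA$, $k\ge2$ and $\cE_k(Q)<\infty$. Then $Q$ is the limit in total variation of strategies $Q_n$ with bounded controls and $\limsup\cE_k(Q_n)\le\cE_k(Q)$.
\end{itemize}
\end{Lemma}
\begin{Proof}
(i) By Doob's inequality, $\zeta^n\to\zeta$ uniformly in probability. These martingales are continuous, so $\int_0^T|\zeta^n\a^n-\zeta^{n'}\a^{n'}|^2dt\to0$ in probability. Along a subsequence, $\zeta^n\a^n$ converges a.e. to a process $y$ with $\zeta=1+\int y\,dB$. A nonnegative martingale is absorbed at zero, so $y=\zeta\a$ for some $\a$, and $\a^n\to\a$ a.e. on $\{\zeta>0\}$. The inequalities follow from Fatou's lemma.

(ii) Switch off the control at the first time $\tau_n$ at which $\int_0^t|\a|^k$ reaches $n$. This does not increase $\cE_k$, and it changes $Q$ by at most $2Q(\tau_n<T)$, which tends to zero. So we may assume that $\int_0^T|\a|^kdt$ is bounded. Then the stochastic exponentials of $\int\a\one_{\{|\a|\le n\}}dB$ converge to $\zeta_T$ in probability. They have mean one, so they converge in $L^1(P)$, and the energies converge too.
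\end{Proof}

\begin{Lemma}\label{tube}
Let $k\ge\k$.
\begin{itemize}
\item[(i)] There are $r>0$ and $Q^0\in\cA$ with $\cE_k(Q^0)<\infty$ such that ${\rm dist}(X_t,\cV)\ge r$ on $[0,T]$, $Q^0$-a.s.
\item[(ii)] Let $t_0<T$, and let $K$ be a compact subset of the interior of an edge incident to $v$. There are $r>0$, $T'<T$ and $\hat Q\in\cA$, with $\cE_k(\hat Q)<\infty$ and zero control on $[0,t_0]$, with the following property. Almost surely on $\{X_{t_0}\in K\}$, during $[t_0,T]$ the path reaches $v$ and stays at distance at least $r$ from the other vertices, and $|X_t|\ge r$ for $t\ge T'$.
\end{itemize}
\end{Lemma}
\begin{Proof}
(ii) We use the zero control if $X_{t_0}\notin K$. Otherwise, fix $t_0<t_1<T'<T$ and a small $r$. Let $y(t)$ be piecewise affine, with $y(t_0)=|X_{t_0}|$, $y(t_1)=-2r$ and $y=r$ on $[T',T]$. Put
\[
Y_t=|X_t|-(\ell_t-\ell_{t_0}),\qquad D=Y-y.
\]
Here $|X|$ is measured along the incident edge which contains $X$. Until another vertex is reached, $dY=n_j\,dw$ on $e_j$, and $\ell_t-\ell_{t_0}=\max(0,-\min_{[t_0,t]}Y)$ by Skorokhod's lemma.

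Suppose that $|D|<r$ on $[t_0,T]$. Then $v$ is reached before $t_1$. Until that moment $|X|\le|X_{t_0}|+r$, and afterwards $|X|\le5r$. On $[T',T]$ we have $Y>0$ and $\ell_t-\ell_{t_0}>r$. So, for $r$ small, the path has the required properties.

To enforce $|D|<r$, take on $e_j$ the control
\[
\a=\frac{n_j}{s_j}\Big(\dot y-\frac{(k+2)D}{r^2-D^2}\Big),
\]
and switch it off at the first time $\tau_n$ at which $|D|=r-1/n$. This defines a strategy $Q_n$ with bounded control. Before $\tau_n$, $D$ is a Brownian motion with drift $-(k+2)D/(r^2-D^2)$. The drift of $f(D)=(r^2-D^2)^{-k}$ is then
\[
k(r^2-3D^2)(r^2-D^2)^{-k-2}\le C,
\]
and so $\E^{Q_n}f(D_{t\wedge\tau_n})\le C$. Consequently $\cE_k(Q_n)\le C$ and $Q_n(\tau_n\le T)\to0$. For $n'>n$, the measures $Q_n$ and $Q_{n'}$ agree up to $\tau_n$. Hence $Q_n$ converges in total variation to a measure $\hat Q$ under which $|D|<r$, and Lemma \ref{closed}(i) applies.

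(i) By \eqref{Hm}, the same construction works with $t_0=0$ and $D=X-X_0$, in the coordinate of the initial edge.
\end{Proof}

\begin{Lemma}\label{hardy}
If $Q\in\cA$ does not visit $v$, then $\E^Q\int_0^T(T-t)^\k|X_t|^{-\k}dt<\infty$.
\end{Lemma}
\begin{Proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[r_0,\infty)$. For $\d>0$ put $g(x)=\int_x^\infty\chi(y)(y+\d)^{1-\k}dy$. Then $0\le g\le|g'|$ and $g''\ge\chi\,(x+\d)^{-\k}$. We apply \eqref{ito} to $(T-t)^\k g(|X_t|)$. Since $\ell=0$ under $Q$, we obtain
\[
\E^Q\int_0^T\chi(|X_t|)\Big(\frac{T-t}{|X_t|+\d}\Big)^\k dt\le C\,\E^Q\int_0^T\chi(|X_t|)\Big(\frac{T-t}{|X_t|+\d}\Big)^{\k-1}(1+|\a_t|)\,dt .
\]
By Young's inequality the left-hand side is at most $C(1+\cE_\k(Q))$. Now let $\d\to0$.
\end{Proof}

\subsection{Auxiliary results for the stochastic Fokker-Planck equation}\label{appFP}

Given $Q\in\cA$, we sample $W$ and then two independent paths with law $Q(\cdot\,|W)$. Superscripts $1,2$ refer to these two agents. Given $W$, the pair $Z_t=(X^1_t,X^2_t)$ has law $m_t\otimes m_t$. Under $Q$, the increments of $\tilde B$ after $t$, those of $W$ after $t$, and the past at time $t$ are independent. Hence $(\tilde B^1,\tilde B^2,W)$ is a Brownian motion in the joint filtration, and \eqref{ito} holds for each agent.

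\begin{Lemma}\label{L2}
The flow of every $Q\in\cA$ has a density, and $\E\iint m^2\le C(1+\cE_2(Q))$. At each vertex, for every bounded continuous $f$,
\begin{equation}\label{loc}
\lim_{\e\to0}\E\int_0^Tf(t,W)M_\e\,dt=2\,\E^Q\int_0^Tf(t,W)\,d\ell_t .
\end{equation}
\end{Lemma}
\begin{Proof}
Choose $\phi$ in \eqref{ito} with $\pd_j\phi(v_i)=1$ for all $i,j$. This shows that $\E^Q(\ell^i_T)^2\le C(1+\cE_2(Q))$. Hence, for any $\phi\in C^2(\G)$, the variation of the finite variation part of $\phi(X)$ satisfies the same bound. By Tanaka's formula, so do the local times of $\phi(X)$ and of $\phi(X^1)-\phi(X^2)$, uniformly in the level.

If $\phi=|x|$ near $v$, the occupation times formula shows that $\e^{-1}\int_0^T\one_{\G_\e}(X)dt$ is bounded in $L^2(Q)$. The measures $\e^{-1}\one_{\G_\e}(X_t)dt$ converge weakly to $2d\ell_t$ a.s., and \eqref{loc} follows.

If $\phi$ is the coordinate on $e_j$, then $d\langle\phi(X^1)-\phi(X^2)\rangle\ge s_j^2dt$ when $X^1\in e_j$. By the same formula, the expected time during which both agents are in $e_j$ at distance at most $\d$ is bounded by $C(1+\cE_2(Q))\d$. Thus $\E\iint|\Pi_nm|^2\le C(1+\cE_2(Q))$ for all $n$, and the martingale $(\Pi_nm)_n$ converges in $\LL^2(\G)$ to a density of $m$.
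\end{Proof}

\begin{Proposition}\label{energy}
Let $d(x)$ be the minimum between $1$ and the distance from $x$ to the unbalanced vertices, with $d\equiv1$ if there are none. Let $Q\in\cA$, $k\ge2$ and $\cE_k(Q)<\infty$. Then $\rho\in H^1_{loc}(\{d>0\})$ for a.e. $(\omega,t)$, and
\[
\E\iint d^k\big(\rho^{k+1}+(1+\rho)^{k-3}|\pd\rho|^2\big)\le C_k(1+\cE_k(Q)).
\]
\end{Proposition}
\begin{Proof}
By Lemma \ref{closed}(ii), Fatou's lemma and weak compactness for $(1+\rho)^{(k-1)/2}$ in $L^2(\Omega\times(0,T);H^1_{loc})$, we may assume that $\a$, hence $b$, is bounded. It is enough to prove the estimate with $\chi=(d-\eta)^+$ in place of $d$, uniformly for small $\eta>0$.

\emph{Step 1: local regularity.} Let $\chi_1\in C^2(\G)$ vanish near the unbalanced vertices and be equal to $1$ near the support of $\chi$. Multiply $\s$ by a similar cut-off, equal to $1$ on the support of $\chi_1$, and call the result $\tilde\s$. Then $|\tilde\s|\le|\s|$, and $\tilde\s$ satisfies \eqref{balance} at every vertex. Testing \eqref{FP} with $\chi_1\phi$, we see that $y=\chi_1m$ satisfies
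\begin{equation}\label{veryweak}
d\int y\phi=\int\big(\tfrac12y\,\pd^2\phi+f_1\pd\phi+f_0\phi\big)dt+\int\big(y\,\tilde\s\,\pd\phi+f_2\phi\big)\cdot dW\qquad\forall\phi\in\cD .
\end{equation}
Here $f_1=(\pd\chi_1+\chi_1b)m$, $f_0=(\frac12\pd^2\chi_1+b\,\pd\chi_1)m$ and $f_2=m\,\pd\chi_1\,\s$ are adapted and belong to $\LL^2(\G)$. Consider the equation
\[
d\int\psi u\phi=\int\big[(f_1-\tfrac12\pd(\psi u))\pd\phi+f_0\phi\big]dt+\int\big(f_2-\pd(\tilde\s\psi u)\big)\phi\cdot dW\qquad\forall\phi\in H^1(\G),
\]
with $\psi u_0=\chi_1m_0$. It is a linear equation in the triple $H^1(\G)\subset L^2(\G,\psi dx)\subset H^1(\G)'$, and it is coercive because $\sup|\tilde\s|<1$. By \cite{kr} it has a solution $u\in L^2(\Omega\times(0,T);H^1(\G))$, adapted to $W$ and continuous in $L^2(\G)$. Since $\tilde\s$ is balanced, integration by parts shows that $\psi u$ also solves \eqref{veryweak}.

Let $\gamma:[0,T]\to\R^N$ be a step function, $\Xi$ the stochastic exponential of $\int\gamma\cdot dW$, and $\bar y_t=\E[\Xi_t(y_t-\psi u_t)]$. Then $\bar y\in L^2((0,T)\times\G)$ and
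\[
\int_\G\bar y_t\phi=\int_0^t\!\!\int_\G\bar y\,\big(\tfrac12\pd^2\phi+\gamma\cdot\tilde\s\,\pd\phi\big)\qquad\forall\phi\in\cD .
\]
On each interval where $\gamma$ is constant, the operator on the right has core $\cD$ and generates a strongly continuous semigroup on $L^2(\G)$, as its form in $L^2(\G,\psi dx)$ is coercive up to a shift. By duality $\bar y=0$. The variables $\Xi_t$ are total among the square integrable functionals of $W|_{[0,t]}$, so $y=\psi u$. Thus $\rho=u$ near the support of $\chi$. In particular, the It\^o formula for variational solutions \cite{k} applies there to integrals of $C^2$ functions of $\rho$, or of $m$, with bounded second derivative.

\emph{Step 2: the estimate.} For $n\ge1$ let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\rho)=\min((1+\rho)^{k-3},n)$. We have
\begin{equation}\label{phi}
(\Phi')^2/\Phi''\le\rho^2\Phi''+C(1+\rho^2).
\end{equation}
Indeed $\Phi'\le\rho\Phi''$ if $k\ge3$, and $\Phi'\le(1+\rho)^{k-2}\log(1+\rho)$ if $k<3$. With $\Theta=1+|b|$, set
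\[
D=\int\chi^k\Phi''|\pd\rho|^2,\qquad I=\int\chi^k\Phi''\rho^4,\qquad R=\int\chi^{k-2}\Theta^2\Phi''\rho^2 .
\]
The drift of $\int\psi\chi^k\Phi(\rho)$ is
\[
\int\big(bm-\tfrac12\pd m\big)\,\pd\big(\chi^k\Phi'(\rho)\big)+\frac12\int\chi^k\Phi''(\rho)\,|\s|^2\frac{|\pd m|^2}{\psi}.
\]
The terms quadratic in $\pd\rho$ add up to $-\frac12\int\psi s^2\chi^k\Phi''|\pd\rho|^2$. By $|\pd\chi|\le1$, Young's inequality and \eqref{phi}, the drift is at most $-cD+CR+C\int(1+\rho^2)$.

Since $\int\rho\le C$, we have $I\le C\sup\chi^k\Phi''\rho^3$, and $\chi^k\Phi''\rho^3\le C$ at some point. We integrate the derivative of this continuous function over $\G$, using $|(\Phi''\rho^3)'|\le C\Phi''\rho^2$. This gives $I\le C+CI^{1/2}(D+R)^{1/2}$, that is
\[
I\le C(1+D+R).
\]
Next, for $\d>0$, we have $\chi^{k-2}\Phi''\rho\le(\chi+\chi\rho)^{k-2}\le C_\d\Theta^{k-2}$ on the set where $\d\chi^2\rho^2<\Theta^2$. Therefore
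\[
R\le\d I+C_\d\int\Theta^k\rho .
\]
For $\d$ small, these inequalities bound the drift by $-c(D+I)+C\int(1+\rho^2+|b|^k\rho)$, with constants independent of $n$ and $\eta$. We localize, take expectations and use \eqref{Hm} and Lemma \ref{L2}. The result is $\E\int_0^T(D+I)dt\le C(1+\cE_k(Q))$, and it remains to let $n\to\infty$.
\end{Proof}

\begin{Lemma}\label{harmonic}
Let $v$ be unbalanced. Then \eqref{exponent} has a positive solution for some $a\in(0,1)$. For any such $a$ there are $h_0>0$ and functions $h\asymp|Z|^a$, $G\asymp|Z|^{2a-2}$ on $\G_{r_0}\times\G_{r_0}$ with the following property. Let $g\in C^2([0,\infty))$ be constant near $0$ and on $[h_0,\infty)$, and extend $g(h)$ to $\G\times\G$ by $g(h_0)$. Then
\begin{equation}\label{itoh}
g(h(Z_t))-\int_0^t\big(\tfrac12g''(h)\,G+g'(h)\,\Delta\big)\,dt'
\end{equation}
is a martingale, where $\Delta$ is a process with $\Delta^2\le CG\,(|\a^1|^2+|\a^2|^2)$.
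\end{Lemma}
\begin{Proof}
For $a\in(0,1]$, the left-hand side of \eqref{exponent} defines a matrix which is symmetric for the scalar product $\sum p_jz_jz'_j$. Its off-diagonal entries are positive. So its largest eigenvalue $\l(a)$ is continuous in $a$ and has a positive eigenvector $z(a)$, normalized by $\sum p_jz_j^2=1$. Its quadratic form is
\[
\sum_{j,k}p_jp_k\Big[z_j^2\Big(\cos\xi_{jk}+\sin\xi_{jk}\tan\frac{a\xi_{jk}}2\Big)-\frac{\sin\xi_{jk}}{2\sin(a\xi_{jk})}(z_j-z_k)^2\Big].
\]
Testing with $z=(1,\dots,1)$ gives $\l(a)\ge-1$. The last term then forces $z(a)\to(1,\dots,1)$ as $a\to0$, and hence
\[
\limsup_{a\to0}\l(a)\le\sum_{j,k}p_jp_k\cos\xi_{jk}=-|S|^2<0 .
\]
From \eqref{exponent} we read $\l(1)=1$. Thus $\l(a)=0$ for some $a\in(0,1)$.

Let $(a,z)$ be a positive solution. On $e_j\times e_k$, let $x,y$ be the distances of the two agents from $v$, and put $\xi=\xi_{jk}$. The second order part of the dynamics of $Z$ is $\frac12(\pd_{xx}-2\cos\xi\,\pd_{xy}+\pd_{yy})$. This is a multiple of the Laplacian in the complex variable $x+ye^{{\rm i}\xi}=Re^{{\rm i}\theta}$, $0\le\theta\le\xi$. It therefore annihilates
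\[
h=R^a\,\frac{z_j\sin(a(\xi-\theta))+z_k\sin(a\theta)}{\sin(a\xi)} .
\]
The function $h$ is homogeneous of degree $a$, and it is smooth and positive on the closed quadrant without its corner. It equals $z_jx^a$ for $y=0$ and $z_ky^a$ for $x=0$, so the pieces match continuously. At $y=0$,
\[
\pd_yh=\cos\xi\,\pd_Rh+\frac{\sin\xi}R\,\pd_\theta h=a\,x^{a-1}\,\frac{z_k\sin\xi-z_j\sin((1-a)\xi)}{\sin(a\xi)} .
\]
Thus \eqref{exponent} is the Kirchhoff condition for $h$ in the second variable. By symmetry it also holds in the first one. Put $G=h_x^2-2\cos\xi\,h_xh_y+h_y^2$. Since $|\cos\xi|<1$ and $xh_x+yh_y=ah$, we have $G\asymp|\nabla h|^2\asymp|Z|^{2a-2}$. Choose $h_0$ so small that $\{h\le h_0\}$ is compact in $\G_{r_0}\times\G_{r_0}$.

The function $g(h)$ is continuous, of class $C^2$ on each closed quadrant, and constant near $(v,v)$. Represent the two agents by the coordinates $x_j=|X^1|\one_{e_j}(X^1)$ and $y_k=|X^2|\one_{e_k}(X^2)$, whose dynamics near $v$ are given by \eqref{ito}. By inclusion-exclusion, $g(h)$ is a finite sum of $C^2$ functions of the pairs $(x_j,y_k)$, so the usual It\^o formula applies. The local time terms are multiplied by the Kirchhoff sums of $g(h)$, which vanish. We obtain \eqref{itoh} with $\Delta=n_js_j\a^1h_x+n_ks_k\a^2h_y$. The stochastic integrals are martingales because $g(h)$ has bounded derivatives.
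\end{Proof}

\begin{Lemma}\label{singular}
Let
\[
\Lambda(t,W)=\lim_{n\to\infty}\frac1n\sum_{k=1}^n2^k\big(W_t-W_{(t-4^{-k})^+}\big),
\]
when the limit exists. Then, $P$-a.s., $\Lambda=0$ for Lebesgue-a.e. $t$, while $\Lambda=-2\sqrt{2/\pi}\,S_i$ for $d\ell^i$-a.e. $t$.
\end{Lemma}
\begin{Proof}
Let $\hat W$ be an integrable process which is invariant under Brownian scaling and has trivial germ $\s$-field at $0$. Then $(2^k\hat W_{4^{-k}})_k$ is stationary with trivial tail, and its averages converge a.s. to $\E\hat W_1$ by Birkhoff's theorem. Applied to the Brownian motion $W_t-W_{t-u}$, this gives the first assertion.

The second assertion is local. By the strong Markov property we may assume that $X$ is a Walsh Brownian motion on an infinite star, started at the vertex $v=v_i$. It is enough to consider, for fixed $l>0$, the time $\tau=\inf\{t:\ell_t>l\}$. Let $\phi(x)=\s_{ij}|x|$ on $e_j$. By \eqref{ito} and \eqref{split},
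\[
W_t=\phi(X_t)-S\ell_t+\int_0^t\Upsilon(X)\,dw',
\]
where the matrix $\Upsilon$ is constant on each edge.

The excursions of $X$ form a Poisson process, and the excursion measure is invariant under time reversal \cite[Chapter XII]{ry}. Hence $\hat X_u=X_{\tau-u}$ is an initial piece of a Walsh Brownian motion started at $v$, with local time $\hat\ell_u=l-\ell_{\tau-u}$. Given $X$, the process $\hat w_u=w'_\tau-w'_{\tau-u}$ is a Brownian motion. For $u\le\tau$,
\[
W_\tau-W_{\tau-u}=\hat W_u:=-\phi(\hat X_u)-S\hat\ell_u+\int_0^u\Upsilon(\hat X)\,d\hat w .
\]
The process $\hat W$ is scale invariant, and its germ $\s$-field is trivial by Blumenthal's law for $(\hat X,\hat w)$. Finally $\E\phi(\hat X_1)=S\,\E|\hat X_1|$ and $\E\hat\ell_1=\E|\hat X_1|=\sqrt{2/\pi}$, so that $\E\hat W_1=-2\sqrt{2/\pi}\,S$.
\end{Proof}

\end{document}
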